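# Lower Bounds on Time and Storage for Implementing Primal-Dual Matching Algorithms

Claude

*Autonomous unpublished manuscript*

We study implementations of the primal-dual (blossom) algorithm for weighted matching on a graph $G=(V,E)$. The costs are read-only, polynomially bounded integers, and the working storage is $s$ bits, with $s$ between the orders of $|V|$ and $|E|$. We assume that the roots are taken in a prescribed order or that all trees are grown at once. We show that any procedure that produces the successive matchings and dual solutions must read $\Omega(|V|^2|E|/s)$ costs in the worst case, even if it is randomized. Hence the $O(|V|^3)$ time bound of Ball and Derigs is within a logarithmic factor of the best possible for such implementations with $O(|V|)$ words of working storage. If only the matchings are required, $\Omega(|V|^2\sqrt{|E|/s})$ reads are needed. We then show that the first bound is tight up to a factor of $\log^2|V|$ on general graphs, provided that only reads are charged and $s$ is at least a suitable multiple of $|V|\log|V|$. Finally, we give nearly matching bounds for postoptimality analysis in the same model.

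## I. INTRODUCTION

Let $G=(V,E)$ be an undirected graph that has a perfect matching, with numbered vertices and edges. Each edge $e$ has a nonnegative integer cost $c_e$, bounded by a fixed polynomial in $|V|$. We write $V(M)$ for the set of vertices covered by a matching $M$. The *length* of an augmenting path is the increase in cost caused by augmenting along it.

The blossom algorithm [8] finds a minimum-cost perfect matching in $\frac12|V|$ iterations. Ball and Derigs [2] describe a general version, MATCH, and show that each of its iterations finds a shortest augmenting path from a chosen root. Their Algorithm I-B takes $O(|V|^3)$ time. It replaces a matrix used by Lawler [16] with a spanning forest, and so can be run with $O(|V|)$ words beyond the input. Gabow [10] later obtained the time bound $O(|V||E|+|V|^2\log|V|)$.

All of these implementations may scan the edges afresh in every iteration. We ask how much of this scanning can be avoided. The question matters most when the costs are too numerous to store and are evaluated on demand.

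We first specify what an implementation must produce. A sequence of matchings $M_0=\emptyset,M_1,\ldots,M_{|V|/2}$ is an *augmenting sequence* if it obeys one of the following rules throughout.

**(R1)** $M_{k+1}$ is obtained from $M_k$ by a shortest augmenting path from the lowest-numbered unmatched vertex.

**(R2)** $M_k$ has minimum cost among the matchings with $k$ edges.

MATCH obeys (R1) when it starts from the zero dual solution and takes its roots in order. Rule (R2) describes the version that grows trees from all unmatched vertices at once. In a bipartite graph, a *certificate* for $M$ is a vector $y$ on $V(M)$ such that

$$y_i+y_j\le c_{ij}\quad\text{for all }(i,j)\in E\text{ with }i,j\in V(M),$$

with equality on $M$. No circuit is ever shrunk in a bipartite graph, so both versions hold a certificate after each iteration.

We next specify the model. A *procedure with $s$ bits of storage* knows the graph but not the costs, and its state is a string of $s$ bits. In each step it may write to a write-only output, and it then halts or *reads* the cost of one edge. These choices are arbitrary functions of the state and the step number. The next state is an arbitrary function of the state, the step number, and the cost read. A randomized procedure is a probability distribution over such procedures. Each matching or certificate written is marked with its index $k$.

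Only reads are counted. A lower bound in this model therefore applies to running time, whatever data structures, bit operations, or algebraic methods are used. Writing is free, so the bound also applies to implementations that hold their dual variables implicitly and never print them.

Section II gives a general framework for lower bounds. In Section III we show that an augmenting sequence with certificates requires $\Omega(|V|^2|E|/s)$ reads. With $O(|V|)$ words of $O(\log|V|)$ bits this is $\Omega(|V||E|/\log|V|)$. Section IV treats the matchings alone. In Section V we give an implementation for general graphs whose number of reads nearly meets the bound of Section III. Section VI treats postoptimality analysis. Our lower bounds do not apply to methods, such as scaling [11], that deliver only the final matching.

To our knowledge, this is the first lower bound near $|V||E|$ for a complete run of the algorithm that rests on no conjecture and places no restriction on the operations applied to costs. A single search is known to be as hard as sorting (see [10]), but this does not exclude sharing work among searches. The $\Omega(|V||E|)$ bound of Karger, Koller, and Phillips [14] concerns all-pairs shortest paths and algorithms that only compare paths.

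We use the method of Borodin and Cook [3] for dividing a computation into segments (see [1] for its application to matrix problems). The closest earlier result is that of Chakraborty, Kamma, and Larsen [4]. They show that multiplying a read-only $n\times n$ Boolean matrix by a query vector, given $s$ extra bits with $n\le s\le n^2/4$, takes $\Omega(n^3/s)$ reads. See [12] for further bounds of this kind. We borrow their device of hiding one special entry in each of many groups. In our problem no queries arrive from outside. The graph, which may be sparse, must itself make the algorithm return to the hidden entries repeatedly, although only two vertices become matched in each iteration.

## II. GENERAL FRAMEWORK FOR LOWER BOUNDS

We first show how to steer an augmenting sequence through a prescribed list of subproblems. We write $H[W]$ for the subgraph of $H$ induced by $W$.

Let $H$ be a bipartite graph with costs in $[0,C]$. A *schedule* is a list $W_0,\ldots,W_p$ of subsets of $V(H)$ such that each $H[W_t]$ has a perfect matching and $|W_t\triangle W_{t-1}|=2$ for $t\ge1$. The following subprocedure extends $H$ to a bipartite graph $G$.

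**ATTACH**$(H,W_0,\ldots,W_p)$

1. Set $W_{-1}=V(H)$, $K=C|V(H)|+1$, and $\kappa(v)=0$ for $v\in V(H)$.
2. For $t=0,\ldots,p$ and each $v\in W_t\triangle W_{t-1}$, create a copy of $v$ with $\kappa$-value $tK$. Join it to the previous copy of $v$, or to $v$ itself if there is none.
3. Give each new edge $(i,j)$ the cost $\kappa(i)+\kappa(j)$.
4. Number the vertices in nondecreasing order of $\kappa$.

ATTACH adds at most $|V(H)|+2p$ vertices and equally many edges. The added part depends on the costs in $H$ only through $C$. Let $V_t=\{v:\kappa(v)\le tK\}$ and $k_t=\frac12|V_t|$.

**Lemma 1.** In every augmenting sequence of $G$, the set $M_{k_t}\cap E(H)$ is a minimum-cost perfect matching of $H[W_t]$. Every certificate for $M_{k_t}$ restricts to a certificate for this matching.

*Proof.* The copies of $v$ in $V_t$ form a path hanging from $v$, and their number is odd exactly when $v\notin W_t$. A perfect matching of $G[V_t]$ is forced along this path, and it matches $v$ to a copy exactly when that number is odd. Thus the perfect matchings of $G[V_t]$ are those of $H[W_t]$ together with a fixed set of edges. It suffices to show that $M_{k_t}$ is a minimum-cost perfect matching of $G[V_t]$.

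Every matching $M$ of $G$ satisfies

$$0\le c(M)-\sum_{v\in V(M)}\kappa(v)<K. \tag{1}$$

Any other set of $|V_t|$ vertices has a $\kappa$-sum exceeding that of $V_t$ by at least $K$. This settles rule (R2).

Under (R1), let $M$ be the current matching and let $t$ be least such that $V_t$ has an unmatched vertex. Suppose inductively that $V(M)\subset V_t$. The root lies in $V_t$. The symmetric difference of $M$ and a perfect matching of $G[V_t]$ contains an augmenting path from the root to another vertex of $V_t$. By (1), every augmenting path from the root that ends outside $V_t$ is longer. Hence $V(M)$ passes through each of the sets $V_t$.

Finally, suppose that $M$ has minimum cost among the matchings covering exactly $V(M)$, and that the next path joins $r$ to $r'$. Any matching covering exactly $V(M)\cup\{r,r'\}$ differs from $M$ by an augmenting path from $r$ and by alternating circuits, none of which lowers the cost. So the next matching again has minimum cost on its vertex set. ∎

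Now let $g$ be a positive multiple of 16, and let $a$ be uniformly distributed in $\{1,\ldots,g\}^u$. A *question* asks whether a given coordinate of $a$ has a given value. The costs *hide* $a$ if the cost of each edge is either constant or determined by the answer to one fixed question. The next lemma is a form of the counting argument in [4].

**Lemma 2.** A deterministic strategy that asks at most $ug/16$ questions names $a$ correctly with probability at most $4^{-u}$.

*Proof.* We may assume that no question is repeated, so that at most $u$ answers are positive. The positions of the positive answers determine the vector named. The number of vectors that can be named is therefore at most

$$\sum_{j\le u}\binom{ug/16}{j}\le(\mathrm{e}g/16)^u\le(g/4)^u. \qquad ∎$$

**Lemma 3.** Let the costs hide $a$, and let $u\ge s$. Suppose that every correct output contains $R$ disjoint stretches, at prescribed indices, from each of which $a$ can be decoded. Then a procedure with $s$ bits of storage that makes at most $T<Rug/16$ reads is correct with probability at most $R(T+1)2^{-u}$.

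*Proof.* Fix the random choices of the procedure. In a correct run, some stretch is written with fewer than $ug/16$ reads between its first and last symbols.

For each stretch, step number, and state, consider the following strategy. Start the procedure at that step in that state, run it for at most $ug/16$ reads, and decode the stretch if it appears. Each read needs at most one question, so the strategy names $a$ with probability at most $4^{-u}$. There are $R(T+1)2^s$ such strategies, and one of them succeeds whenever the procedure is correct. ∎

## III. AN $\Omega(|V|^2|E|/s)$ BOUND FOR PRIMAL-DUAL ALGORITHMS

Let $n\le s\le m\le n^2$ be integers, and set

$$g=16\lceil m/s\rceil,\qquad N=\lceil n/g\rceil+1,\qquad b=3\lceil s/n\rceil,\qquad L=N+b.$$

Then $n\le Ng=O(n)$ and $bg=O(m/n)=O(n)$.

We construct an acyclic network with sources $\sigma_1,\ldots,\sigma_b$, sinks $\rho_1,\ldots,\rho_b$, and three layers of inner nodes:

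- the first layer has nodes $x_{J,j}$ for $2\le J\le N+b$ and $1\le j\le g$;
- the middle layer has $N$ blocks, numbered $1,\ldots,N$, of $g$ nodes each;
- the last layer has nodes $z_{J,j}$ for $1-b\le J\le N-1$ and $1\le j\le g$.

The hidden vector has a coordinate $a(o,\theta)$ for each middle node $o$ and each $\theta\in\{1,\ldots,b\}$. Thus $u=Ngb\ge nb\ge3s$. For $o$ in block $I$ and $1\le\tau,\theta\le b$, the arcs are as follows.

| Arc | Length |
|---|---|
| $\sigma_\tau\to x_{J,j}$ | $2g\tau(L-J)$ |
| $x_{I+\theta,j}\to o$ | $g\theta^2+j$ if $a(o,\theta)=j$; otherwise $g\theta^2+g+1$ |
| $o\to z_{I-\theta,j}$ | $g\theta^2+g+1-j$ if $a(o,\theta)=j$; otherwise $g\theta^2+g+1$ |
| $z_{J,j}\to\rho_\tau$ | $2g\tau(L+J)$ |

There are $O(n)$ nodes and $O(Ng\cdot bg+bn)=O(m)$ arcs. The lengths are nonnegative, are $O(n^2)$, and hide $a$. Convex lengths are a familiar way of making straight paths shortest [7]. Here they make each source-sink pair select its own set of hidden coordinates.

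**Proposition 1.** For each middle node $o$, in block $I$ say, the path

$$P_o:\quad\sigma_\tau\to x_{I+\tau,\,a(o,\tau)}\to o\to z_{I-\tau,\,a(o,\tau)}\to\rho_\tau$$

is a shortest path from $\sigma_\tau$ to $\rho_\tau$.

*Proof.* The path through $x_{I+\theta,j}$, $o$, and $z_{I-\theta',j'}$ has length

$$4g\tau L-2g\tau^2+g(\theta-\tau)^2+g(\theta'-\tau)^2+\nu,$$

where $\nu\ge2$ is the amount by which its two middle arcs exceed $g\theta^2+g\theta'^2$. The first two terms do not depend on the path. The last three sum to $g+1$ for $P_o$, and to at least $g+2$ if $\theta\ne\tau$ or $\theta'\ne\tau$. If $\theta=\theta'=\tau$ but $j$ or $j'$ differs from $a(o,\tau)$, then $\nu\ge g+2$. ∎

We turn the network into a bipartite graph $H$. Split each inner node $v$ into vertices $v^-$ and $v^+$, joined by an edge of cost zero. Replace each arc $v\to w$ by an edge $(v^+,w^-)$ whose cost is the arc length, where $\sigma_\tau^+=\sigma_\tau$ and $\rho_\tau^-=\rho_\tau$.

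Let $W^0$ be the set of all split vertices, and let $W^\tau=W^0\cup\{\sigma_\tau,\rho_\tau\}$. The zero-cost edges $(v^-,v^+)$ match $W^0$ perfectly. A perfect matching of $H[W^\tau]$ consists of the arcs of a path from $\sigma_\tau$ to $\rho_\tau$ and the edges $(v^-,v^+)$ for the nodes off that path.

**Proposition 2.** Every certificate $y$ for a minimum-cost perfect matching of $H[W^\tau]$ satisfies

$$y_{\sigma_\tau}+y_{o^-}=2g\tau(L-I-\tau)+g\tau^2+a(o,\tau) \tag{2}$$

for all $I$ and all $o$ in block $I$.

*Proof.* The sum of $y$ equals the optimal cost, so the dual constraints hold with equality on every optimal matching. Let $x=x_{I+\tau,a(o,\tau)}$. The edges $(\sigma_\tau,x^-)$ and $(x^+,o^-)$ belong to the optimal matching given by $P_o$. The edge $(x^-,x^+)$ belongs to the one given by $P_{o'}$, for any $o'$ in another block. Such a block exists because $N\ge2$. Adding the first two equalities and subtracting the third gives (2). ∎

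**Theorem 1.** Let $n$ be sufficiently large and $n\le s\le m\le n^2$. There is a bipartite graph with $O(n)$ vertices and $O(m)$ edges with the following property. Suppose that a procedure with $s$ bits of storage, for all costs up to a bound of order $n^4$, writes with probability at least $\frac12$ an augmenting sequence in order, with a certificate after each matching. Then it makes at least $n^2m/s$ reads in the worst case.

*Proof.* Apply ATTACH to $H$ with the schedule

$$W^0,W^1,W^0,W^2,\ldots,W^0,W^b,$$

repeated $R=\lceil n/b\rceil$ times. The schedule has length $O(n)$, so $G$ has the stated size and its costs are $O(n^4)$. By Lemma 1 and Proposition 2, $a$ can be decoded from the output for each repetition. Moreover,

$$Rug/16\ge(n/b)(nb)(m/s)=n^2m/s.$$

If $T<n^2m/s\le n^3$, Lemma 3 bounds the probability of success by $n(n^3+1)2^{-n}$, which is less than $\frac12$. ∎

Taking $m=n^2$ gives the following.

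**Corollary 1.** An implementation of the blossom algorithm that obeys (R1) or (R2), has read-only costs, and uses $O(|V|\log|V|)$ bits of working storage requires $\Omega(|V|^3/\log|V|)$ time in the worst case. For $0<\varepsilon\le1$, a time bound of $O(|V|^{3-\varepsilon})$ under either rule, with read-only costs, requires $\Omega(|V|^{1+\varepsilon})$ bits.

Some rule for the roots is essential to this problem. Suppose that an optimal perfect matching of a bipartite graph and its certificate $y$ are known. List the vertices $j$ of one side by increasing $y_j$, and take their mates as roots in that order. An augmenting path from the root $i$ to an unmatched vertex $j'$ has length at least $y_i+y_{j'}$. The single edge from $i$ to its mate is therefore shortest, and $y$ certifies every matching obtained. With a free choice of roots, the whole sequence is thus no harder to produce than its last term.

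## IV. A BOUND FOR THE MATCHINGS ALONE

We now drop the certificates. The hidden vector must then appear in the matchings themselves, so each augmenting path must exchange many hidden edges. For $n\le s\le m\le n^2$, set

$$h=4\lceil\sqrt{m/s}\rceil,\qquad g=h^2,\qquad N=\lceil n/h\rceil,\qquad b=\lceil s/N\rceil+1.$$

Then $n\le Nh=O(n)$ and $bh=O(sh^2/n)=O(m/n)$.

A *cluster* is a path on $2h-1$ vertices with edges of cost zero. Its $h$ vertices in odd positions are its *ports*. The graph $H$ consists of clusters $A_1,\ldots,A_N$ and $B_2,\ldots,B_{N+b}$, joined as follows. For $1\le I\le N$ and $1\le\theta\le b$, join every port of $A_I$ to every port of $B_{I+\theta}$, and number these edges $1,\ldots,g$. The edge numbered $a(I,\theta)$ is *special* and costs $\theta^2$. The others cost $\theta^2+1$.

This graph is bipartite and has $O(n)$ vertices and $O(Nh\cdot bh)=O(m)$ edges. Its costs hide a vector with $u=Nb\ge s$ coordinates. For $1\le\tau\le b$, obtain $W^\tau$ from $V(H)$ by deleting the first port of each $B_J$ with $J\notin\{\tau+1,\ldots,\tau+N\}$.

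**Proposition 3.** The graph $H[W^\tau]$ has a unique minimum-cost perfect matching. Its edges between clusters are the special edges from $A_I$ to $B_{I+\tau}$, $1\le I\le N$.

*Proof.* The $h-1$ nonports of a cluster must be matched to its ports. Hence a cluster that has lost a port has no port matched outside it. An intact cluster has exactly one, which may be any of its ports. In both cases the matching inside the cluster is then forced.

A perfect matching therefore pairs the clusters $A_I$ with the intact clusters $B_{I+\theta_I}$, and $\sum_I\theta_I=N\tau$. Its cost is $N\tau^2+\sum_I(\theta_I-\tau)^2$ plus the number of its edges between clusters that are not special. ∎

**Theorem 2.** Theorem 1 remains true when no certificates are required, with the bound $\frac14n^2\sqrt{m/s}$ in place of $n^2m/s$.

*Proof.* The sets $W^\tau$ and $W^{\tau+1}$ differ in two vertices. Apply ATTACH with the schedule $W^1,W^2,\ldots,W^b,W^{b-1},\ldots,W^1,W^2,\ldots$, continued for $R=\lceil n/b\rceil$ ascents. It has length $O(n)$, and the resulting costs are $O(n^4)$. By Lemma 1 and Proposition 3, $a$ can be decoded from the matchings of each ascent. Since

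$$Rug/16\ge nNh^2/16\ge n^2h/16\ge\tfrac14n^2\sqrt{m/s},$$

Lemma 3 applies as before. ∎

In particular, listing minimum-cost matchings of cardinalities $1,2,\ldots$ in order, with $O(|V|\log|V|)$ bits, takes $\Omega(|V|^{5/2}/\sqrt{\log|V|})$ time on dense graphs by any method. We do not know whether Theorem 2 is tight.

## V. AN IMPLEMENTATION WITH $O(|V|^2|E|\log^2|V|/s)$ READS

In this section $G$ is a general graph, $n=|V|$, and $m=|E|$. Our aim is to show that Theorem 1 cannot be substantially raised. The implementation uses exhaustive search between reads, and we do not claim that it runs in polynomial time.

We store a short description of lower bounds on all the costs, and read a cost only when its lower bound does not suffice. For Boolean matrices, Larsen and Williams [15] and Chakraborty et al. [4] do this by greedily collecting sparse submatrices. Their analysis relies on each entry being covered only once, whereas a bound on an integer cost can be improved many times. We replace the greedy choice by a theorem on elections.

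We start from Algorithm II-A of [2], with the zero dual solution and with the roots taken in order. Define the *load* of an edge $e=(i,j)$ by

$$\lambda(e)=y_i+y_j+\sum_{S:\,e\in\delta(S)}y_S,$$

where $\delta(S)$ is the set of edges leaving the odd set $S$. The reduced cost of $e$ is $c_e-\lambda(e)$. Each exterior vertex, that is, each vertex of the current shrunken graph, has a label $+$, $-$, or $0$. A real vertex takes the label of the exterior vertex containing it. We use the following facts from [2].

- Reduced costs are nonnegative. They are zero on the matching, on the tree, and on the shrunken circuits.
- D-UPDATE$(\alpha)$ adds $\alpha$ to the dual variables of the exterior vertices labeled $+$ and subtracts $\alpha$ from those labeled $-$. No other operation changes a load.
- Within an iteration, an exterior vertex labeled $+$ changes only by being absorbed into a new one labeled $+$.
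- MIN-I, which selects the next operation, is called $O(n)$ times per iteration.

An edge is *eligible* if it joins distinct exterior vertices labeled $(+,0)$ or $(+,+)$. We double all costs and use the following version of MIN-I.

**MIN-I**

1. For each eligible edge $e$ in numerical order, *test* whether $c_e\le\lambda(e)$. Return the first edge that passes.
2. If an exterior pseudovertex labeled $-$ has dual value zero, return the first such vertex.
3. Call D-UPDATE$(1)$ and go to step 1.

The dual variables stay integral. A unit update could violate feasibility only at an eligible $(+,+)$ edge of reduced cost 1. Such an edge would form a circuit of $G$ with edges of reduced cost zero. This is impossible, because both the costs and the loads have an even sum around any circuit. We have thus only fixed a rule for breaking ties.

Each unit update raises the dual objective, which is the sum of all dual variables, by 1. The objective never exceeds the optimal cost. So the number of updates and all dual values are polynomially bounded.

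The *record* of an iteration consists of its initial matching, shrunken circuits, dual solution, and root, together with the number of updates and the result of each call to MIN-I. A record takes $O(n\log n)$ bits, and the iteration can be replayed from it without reading any cost.

Define the *profile* $f$ of the iteration by letting $f(e)$ be the maximum of 0 and the values $\lambda(e)+1$ at all failed tests of $e$. Then $f\le c$, and the record determines $f$. Let $\mathcal F$ consist of the zero function and all profiles that arise on $G$ for any costs within the given polynomial bound. This family does not depend on the actual costs, and $|\mathcal F|\le2^w$ with $w=O(n\log n)$.

Suppose that we hold a function $\ell\le c$. An edge becomes *open* at its first test in the iteration with $\lambda(e)\ge\ell(e)$. We do not store the set of open edges, since it can be recomputed by replaying the iteration so far. We store only a list $Q$ of some open edges with their costs. Edges are compared by reduced cost, with ties broken by number.

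**INSERT**$(e)$

Read $c_e$, add $e$ to $Q$, and PRUNE.

**PRUNE**

1. For each real vertex $j$ not labeled $+$, keep only the smallest edge of $Q$ at $j$.
2. Discard the edges of $Q$ that lie inside one exterior vertex.
3. While the $(+,+)$ edges of $Q$ contain a circuit of the shrunken graph, discard its largest edge. Two parallel edges count as a circuit.

Step 3 is the spanning forest device of [2]. We INSERT an edge when it becomes open. After each change of the tree we PRUNE, and then INSERT, one at a time, the open edges with an end that has just received the label $+$. A test is declared passed exactly when the edge is in $Q$ and has reduced cost zero.

**Lemma 4.** These rules execute an iteration correctly, using $O(n\log n)$ bits besides the description of $\ell$. If the iteration has profile $f$, they make at most $2|\{e:f(e)>\ell(e)\}|+O(n)$ reads.

*Proof.* Every open edge has an end labeled $+$, so $|Q|\le2n$ after pruning. An edge is read when it opens and at most once more, when its second end becomes $+$. If it opens at a failed test, then $\ell(e)\le\lambda(e)<f(e)$. Only $O(n)$ tests pass. This gives both bounds, provided that every test is answered correctly.

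Consider the first wrong answer, at an edge $e$. An edge that is not open at its test has $c_e\ge\ell(e)>\lambda(e)$ and rightly fails. So $e$ is open, is not in $Q$, and has reduced cost zero. All eligible edges with lower numbers have just failed, so $e$ is the smallest eligible edge. Consider the last time $e$ was discarded.

Suppose this happened in step 1, in favor of a smaller edge $e'$ at $j$. Then $j$ is still not labeled $+$, or $e$ would have been inserted again. The loads of $e$ and $e'$ have since changed equally, and $e'$ is eligible because $e$ is. This contradicts the minimality of $e$.

It did not happen in step 2, since $e$ would still lie inside an exterior vertex labeled $+$.

Suppose it happened in step 3. The ends of $e$ still lie in different exterior vertices, so the same is true of another edge $e'$ of the circuit. Both loads have risen by 2 at every update since then. Again $e'$ is eligible and smaller than $e$, a contradiction. ∎

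It remains to find one function $\ell$ that serves every iteration. We use the following consequence of a theorem of Jiang, Munagala, and Wang [13], stated in this form in [5, Section 1.1].

> Let each of finitely many voters rank a finite set of candidates, and let $q\ge1$ be an integer. There is a committee of at most $q$ candidates such that no candidate is preferred to all of its members by more than a fraction $16/q$ of the voters.

Call the pointwise maximum of $q$ members of $\mathcal F$, repetitions allowed, an *envelope*. An envelope can be stored in $qw$ bits.

**Lemma 5.** Every nonempty $\mathcal F'\subseteq\mathcal F$ has an envelope, formed from its own members, that each $f\in\mathcal F'$ exceeds on at most $16m/q$ edges.

*Proof.* Take the edges as voters and $\mathcal F'$ as the candidates. Edge $e$ ranks the functions by decreasing value at $e$, breaking ties arbitrarily. If $f$ exceeds the maximum of the committee at $e$, then $e$ prefers $f$ to every member. ∎

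We would like to take $\mathcal F'=\{f\in\mathcal F:f\le c\}$, but we do not know this family. We approximate it by sampling, using Clarkson's reweighting [6] and a majority rule as in boosting [9]. A function *violates* $e$ if its value at $e$ exceeds $c_e$.

**BOUND**$(q)$

Set $k=2\lceil\log_2m\rceil$. Repeat the following steps until $2k+1$ envelopes have been accepted, and let $\ell$ be their pointwise median.

1. Give each edge the weight $2^v$, where $v$ is the number of accepted envelopes that violate it. Draw $8(qw+1)$ independent edges with probabilities proportional to weight, and store their costs.
2. Apply Lemma 5 to the members of $\mathcal F$ that violate no sampled edge.
3. Accept the resulting envelope if the edges it violates carry at most $\frac18$ of the total weight.

**Lemma 6.** BOUND uses $O(qn\log^2n)$ bits and an expected $O(m\log n)$ reads. It returns a function $\ell\le c$ that each $f\in\mathcal F$ with $f\le c$ exceeds on at most $32m/q$ edges.

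*Proof.* The weight of an edge can be computed when its cost is read. Step 1 takes one pass through the edges: each sample is independently replaced by the current edge with probability equal to that edge's share of the weight seen so far. Step 3 takes another pass. The sample and the accepted envelopes occupy $O(qw\log n)$ bits.

There are at most $2^{qw}$ envelopes. The probability that some envelope violates more than $\frac18$ of the weight but no sampled edge is at most $2^{qw}(7/8)^{8(qw+1)}\le\frac12$. So each attempt succeeds with probability at least $\frac12$, which gives the bound on reads.

Each acceptance multiplies the total weight by at most $9/8$. Since $m\le2^{k/2}$ and $(9/8)^2<\sqrt2$, the final weight is at most $m(9/8)^{2k+1}<2^{k+1}$. Hence no edge is violated by $k+1$ of the envelopes, and $\ell\le c$.

A function $f\in\mathcal F$ with $f\le c$ is a candidate in every attempt, so it exceeds each accepted envelope on at most $16m/q$ edges. Wherever it exceeds $\ell$, it exceeds at least $k+1$ of the $2k+1$ envelopes. This happens on at most $32m/q$ edges. ∎

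**Theorem 3.** There is a constant $C_0$, depending only on the polynomial that bounds the costs, such that the following holds for $C_0n\log n\le s\le m$. MATCH can be executed without error on any graph with a perfect matching, writing its matching and dual solution after every iteration, with $s$ bits of storage and an expected $O(n^2m\log^2n/s)$ reads.

*Proof.* If $s$ is at least a suitable multiple of $n\log^2n$, call BOUND with $q=\Theta(s/(n\log^2n))$. By Lemmas 4 and 6, the expected number of reads is

$$O\big(m\log n+n(m/q+n)\big),$$

which is within the stated bound because $s\le m\le n^2$. For smaller $s$, take $\ell=0$. Lemma 4 then gives $O(nm)$ reads, which is again within the bound. ∎

## VI. POSTOPTIMALITY BOUNDS

Ball and Derigs restore optimal primal and dual solutions in $2|U|$ iterations after the costs have changed on edges meeting a vertex set $U$. We now ask how much can be saved by preparing for the change.

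A *postoptimality procedure* first examines the costs without restriction and retains $s$ bits. It is then given $U$ and the new costs, which obey the same polynomial bound and may be consulted freely. It must write an optimal perfect matching and an optimal dual solution, the latter being a certificate when the graph is bipartite. We count its reads of the original costs after the change.

**Theorem 4.**

(a) Let $n$ be sufficiently large and $n\le s\le m\le n^2$. There is a bipartite graph with $O(n)$ vertices and $O(m)$ edges on which every postoptimality procedure that is correct with probability at least $\frac23$ makes at least $nm/(2s)$ reads in the worst case. This holds with costs of order $n^2$, even if only one edge changes its cost.

(b) For every graph with a perfect matching, $n$ vertices, and $m$ edges, and for $C_0n\log n\le s\le m$ with $C_0$ a suitable constant, there is a deterministic postoptimality procedure that makes $O(|U|\,nm\log n/s)$ reads.

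*Proof.* (a) Take the graph $H$ of Section III. Let $\Lambda=O(n^2)$ exceed the length of every path in the network. Add $\Lambda$ to the cost of each edge at a source, and then add edges $(\sigma_\tau,\rho_\tau)$ of cost zero. Change number $\tau$ raises the cost of $(\sigma_\tau,\rho_\tau)$ to $2\Lambda$.

After this change, a perfect matching that uses that edge, or two paths through the network, costs at least $2\Lambda$. A single path costs less. Hence the optimal matchings are those of $H[W^\tau]$ together with the other edges $(\sigma_\theta,\rho_\theta)$. Equation (2) holds with $\Lambda$ added to its right side, so a correct answer reveals $a(o,\tau)$ for every $o$.

Suppose that the procedure makes at most $t<nm/(2s)$ reads. Draw $a$ uniformly, and apply each of the $b$ changes separately, starting from the retained bits. By Markov's inequality, with probability at least $\frac13$ at least half of the answers are correct. The total number of reads is at most $bt\le ug/32$.

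Now fix the random choices of the procedure, a string of $s$ retained bits, and a set of at least $b/2$ changes. These changes concern at least $u/2$ coordinates of $a$. Condition on the other coordinates. By Lemma 2, the answers reveal the former correctly with probability at most $4^{-u/2}$. Summing over all strings and sets gives $\frac13\le2^{s+b-u}$. This is false for large $n$, since $s\le u/3$ and $b\le u/n$.

(b) Retain the final matching, shrunken circuits, and dual solution of the algorithm of Section V. Given a change, add two vertices for each $r\in U$. The first, $r^\circ$, is joined only to $r$, at cost zero. The second, $r'$, receives copies of the edges at $r$ with their new costs, doubled. An edge with both ends in $U$ is copied between the two new vertices. The perfect matchings of the enlarged graph correspond to those of $G$ under the new costs.

Give the new vertices polynomially bounded integer dual values, low enough for feasibility. Only $2|U|$ vertices are unmatched, so $|U|$ further iterations reach optimality. The parity and size arguments of Section V still apply.

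To recover a dual solution for the changed graph, delete each $r$ and $r^\circ$, and discard the variables $y_S$ with $S\cap U\ne\emptyset$. The vertex $r^\circ$ lies on no circuit, so the only matching edge leaving such a set $S$ is an edge $(r,r^\circ)$. Feasibility and complementary slackness are therefore preserved.

Consider the profiles, restricted to $E$, of all iterations arising from all possible changes. Each is at most $c$ and is determined by $U$ and a record, hence by $O(n\log n)$ bits. Apply the argument of Lemma 5 to this family in advance, with $q=\Theta(s/(n\log n))$, and retain the envelope as $\ell$. On the new edges, whose costs are free to consult, let $\ell$ equal the cost. By Lemma 4, each of the $|U|$ iterations makes $O(m/q+n)=O(nm\log n/s)$ reads. ∎

In particular, with $O(|V|)$ words retained, restoring the primal and dual solutions after a change in one cost can require $\Omega(|E|/\log|V|)$ reads, at any density $|E|=\Omega(|V|\log|V|)$. The $O(|E|)$ reads made by the two iterations of Ball and Derigs are within a logarithmic factor of this bound.
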